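\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage[left=2.5cm,right=1.5cm,top=2cm,bottom=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Monotonicity of the level of the sequential Pearson chi-squared test in the number of outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare sequential $r$-fold Pearson tests which have the same nominal levels of the stages and the same ratios of sample sizes but different numbers of outcomes. The test with fewer outcomes has the larger limiting significance level, for every number of stages, provided that no nominal level exceeds a certain threshold. We find the best threshold for each pair of numbers of outcomes; the best one common to all pairs is approximately $0.175$. This gives sharp Gaussian bounds for the level and a Slepian-type inequality between Bessel processes of different dimensions.
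\end{abstract}

\section{Introduction}

This paper concerns the dependence of the significance level of the sequential $\chi^2$ test of Zakharov, Sarmanov and Sevast'yanov \cite{ZSS} on the number of outcomes. Suppose that independent trials have $N\ge2$ possible outcomes, whose probabilities under the hypothesis $H$ are $\pi_1,\dots,\pi_N>0$. For sample sizes $n_1<\dots<n_r$, $r\ge2$, let $\nu_{ij}$ count the occurrences of outcome $j$ among the first $n_i$ trials, and let $X(n_i)=\sum_{j=1}^N\frac{(\nu_{ij}-n_i\pi_j)^2}{n_i\pi_j}$. The $r$-fold test rejects $H$ when every $X(n_i)$ exceeds its critical value $x_i^*$.

We specify the critical values through the nominal levels $\alpha_1,\dots,\alpha_r\in(0,1)$ of the stages: $x_i^*=\chi^2_{N-1}(\alpha_i)$, where $P(\chi_d^2>\chi_d^2(p))=p$. Let $n_i/n\to s_i$ as $n\to\infty$, where $0<s_1<\dots<s_r$. Write $Bes_d$ for the norm of a standard $d$-dimensional Brownian motion started at the origin. Under $H$ the vector $(X(n_i))_{i\le r}$ converges in distribution to $(Bes_{N-1}^2(s_i)/s_i)_{i\le r}$ (see \cite{ZSS}, \cite{ZS}). Hence the significance level tends to
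\begin{gather}
\alpha^{(N)}:=P\bigl(Bes_{N-1}^2(s_i)>s_i\chi^2_{N-1}(\alpha_i),\ i=1,\dots,r\bigr). \label{level}
\end{gather}
Let $w$ be a Wiener process, $\varphi$ the standard normal density and $z_p$ its upper $p$-quantile. By the central limit theorem, $\alpha^{(N)}$ converges as $N\to\infty$ to
\[
\alpha^{(\infty)}:=P\bigl(w(s_i^2)>s_iz_{\alpha_i},\ i=1,\dots,r\bigr).
\]

For $r=2$, $N\ge3$ and fixed $c=\sqrt{s_1/s_2}$, Savelov \cite[Corollary 1]{Sav} proved that
\begin{gather}
\alpha^{(N)}\sim \mathrm{const}(N,c)\cdot(-\ln\alpha_1)^{-\frac12-(N-3)\frac{1-c}{2(1+c)}}\,\alpha_1^{\frac2{1+c}},\qquad \alpha_1=\alpha_2\to0. \label{sav}
\end{gather}
The power of $\alpha_1$ in (\ref{sav}) does not involve $N$, while the power of the logarithm decreases in $N$. We ask whether there is an exact inequality behind this. Does $\alpha^{(N)}$ decrease in $N$ at fixed nominal levels, for any number of stages and any sample sizes? We show that it does, and we determine exactly how large the nominal levels may be.

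For $a>0$ let $g_a(x)=x^{a-1}e^{-x}/\Gamma(a)$. For $0<p<1$ define $x_a(p)$ by $\int_{x_a(p)}^\infty g_a(x)dx=p$, so that $\chi_d^2(p)=2x_{d/2}(p)$. Put
\[
m_a(p):=\int_{x_a(p)}^\infty\frac{x-a}{\sqrt a}\,g_a(x)\,dx=\frac{x_a(p)\,g_a(x_a(p))}{\sqrt a},\qquad m_\infty(p):=\varphi(z_p).
\]

\begin{proposition}\label{pr1}
If $0<a<b\le\infty$, then the ratio $m_a/m_b$ strictly decreases on $(0,1)$ and equals $1$ at exactly one point $\gamma(a,b)$.
\end{proposition}

Let $\gamma_{N,M}:=\gamma(\frac{N-1}2,\frac{M-1}2)$. Our main result says that this number, which is defined by one-dimensional distributions alone, is the exact threshold.

\begin{theorem}\label{th1}
Let $2\le N<M\le\infty$.

{\rm(i)} If $\max_i\alpha_i\le\gamma_{N,M}$, then $\alpha^{(N)}\ge\alpha^{(M)}$ for all $r\ge2$ and all $s_1<\dots<s_r$. For $M<\infty$ the inequality is strict.

{\rm(ii)} If $r=2$ and $\alpha_1=\alpha_2>\gamma_{N,M}$, then $\alpha^{(N)}<\alpha^{(M)}$ for all sufficiently small $s_1/s_2$.

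{\rm(iii)} $P(\chi^2_{N-1}>N+0.4)\le\gamma_{N,M}\le P(\chi^2_{N-1}>N-1)$.
\end{theorem}

In particular, (i) applies whenever all critical values of the test with $N$ outcomes are at least $N+0.4$, and $\gamma_{N,M}\to\frac12$ as $N\to\infty$ uniformly in $M$.

\begin{theorem}\label{th2}
Let $\gamma_*\approx0.175$ be the root in $(0,1)$ of the equation
\begin{gather}
\sqrt2\,z_{p/2}\,\varphi(z_{p/2})=-p\ln p. \label{root}
\end{gather}
If $\max_i\alpha_i\le\gamma_*$, then $\alpha^{(2)}>\alpha^{(3)}>\alpha^{(4)}>\dots$ for all $r\ge2$ and all $s_1<\dots<s_r$. No number larger than $\gamma_*$ has this property.
\end{theorem}

\begin{corollary}\label{cor1}
If $\max_i\alpha_i\le\gamma_*$, then for every $N\ge2$
\[
P\bigl(w(s_i^2)>s_iz_{\alpha_i},\ i\le r\bigr)<\alpha^{(N)}\le P\bigl(|w(s_i)|>\sqrt{s_i}\,z_{\alpha_i/2},\ i\le r\bigr).
\]
These are the best bounds that do not depend on $N$.
\end{corollary}

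\begin{remark}
Thus nominal levels not exceeding $\gamma_*$ which have been calibrated for the $r$-fold two-sided normal test control the limiting level of the $r$-fold Pearson test with any number of outcomes. For $r=2$, the rule that rejects $H$ when at least one statistic is large has limiting level $\alpha_1+\alpha_2-\alpha^{(N)}$, which therefore increases in $N$. We make no claim about that rule for $r\ge3$.
\end{remark}

Since the threshold does not depend on $r$, the comparison extends to continuous time.

\begin{theorem}\label{th3}
Let $1\le d_1<d_2$ be integers, let $T\subset(0,\infty)$, and let $p:T\to(0,\gamma_{d_1+1,d_2+1}]$ be continuous. Then
\[
P\bigl(Bes_{d_1}^2(s)\ge s\chi^2_{d_1}(p(s))\ \ \forall s\in T\bigr)\ge P\bigl(Bes_{d_2}^2(s)\ge s\chi^2_{d_2}(p(s))\ \ \forall s\in T\bigr).
\]
\end{theorem}

The main step is an inequality for two stages with both nominal levels at the threshold. For $t>0$ and $c=e^{-t/2}$ consider Kibble's density \cite{Kib}
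\begin{gather}
f_a(t;x,\tilde x)=\frac{(x\tilde x)^{\frac{a-1}2}e^{-\frac{x+\tilde x}{1-c^2}}}{\Gamma(a)c^{a-1}(1-c^2)}\,I_{a-1}\Bigl(\frac{2c\sqrt{x\tilde x}}{1-c^2}\Bigr),\qquad x,\tilde x>0, \label{kib}
\end{gather}
where $I_\nu$ is the modified Bessel (Infeld) function. Both marginal densities equal $g_a$. For $a=\frac d2$ and $t=\ln\frac{s_2}{s_1}$ this is the joint density of $Bes_d^2(s_i)/(2s_i)$, $i=1,2$ (see \cite{Sav}, \cite{ZS}). Put
\[
C_a(t;p,q):=\int_{x_a(p)}^\infty\int_{x_a(q)}^\infty f_a(t;x,\tilde x)\,d\tilde x\,dx,\qquad A_a(p):=x_a(p)\,g_a^2(x_a(p)).
\]
The function $C_a$ extends continuously to $[0,\infty)\times[0,1]^2$ with $C_a(0;p,q)=\min(p,q)$.

\begin{proposition}\label{pr2}
Let $a\ge\frac12$, $a+\frac12\le b<\infty$ and $\gamma=\gamma(a,b)$. Then

{\rm(i)} $C_a(t;\gamma,\gamma)>C_b(t;\gamma,\gamma)$ for all $t>0$;

{\rm(ii)} $A_a(p)<A_b(p)$ for $0<p\le\gamma$;

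{\rm(iii)} if $a=\frac12$ or $a\ge1$, then $a<x_a(\gamma)<a+0.7$.
\end{proposition}

We know of no earlier nonasymptotic comparison of the probabilities (\ref{level}) for different $N$; the closest result is (\ref{sav}). Error probabilities of group sequential $\chi^2$ tests were computed numerically in \cite{JT}. The functions $C_a$ are the survival copulas of the Cox--Ingersoll--Ross process, whose copulas are compared graphically with the Gaussian one in \cite{BST}. The inequalities of Slepian \cite{Sle} and Royen \cite{Roy} vary the correlations and keep the marginal laws fixed. For a different family, the Student copulas, monotonicity of a rank correlation in the degrees of freedom is proved in \cite{Fuc}.

Several ideas in the proofs are borrowed. Counting the crossings of transformed gamma densities goes back to van Zwet \cite{vZ}. Riccati equations are a standard tool for ratios of Bessel functions (see, e.g., \cite{Seg}). Section 4 adapts the comparison of diffusions by convexity \cite{Haj} and the comparison of stochastically monotone Markov chains \cite{HP}. These two results require the diffusion coefficients, respectively the two-dimensional distributions, to be ordered everywhere. Here $A_a-A_b$ and $C_a-C_b$ both change sign, and Proposition \ref{pr2} supplies the boundary condition that replaces this requirement.

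\section{Proof of Proposition \ref{pr1}}

Let first $b<\infty$. For $0<p<1$ we use throughout the notation
\[
x=x_a(p),\quad y=x_b(p),\quad k=x-a,\quad l=y-b,\quad \lambda=\frac{xg_a(x)}{yg_b(y)}.
\]
Then
\begin{gather}
\frac{m_a(p)}{m_b(p)}=\lambda\sqrt{\frac ba},\qquad \frac{A_b(p)}{A_a(p)}=\frac x{\lambda^2y},\qquad \frac{d\ln\lambda}{dp}=\frac{k-\lambda l}{xg_a(x)}, \label{ratios}
\end{gather}
where the last equality follows from $dx/dp=-1/g_a(x)$ and $(xg_a(x))'=-kg_a(x)$. For $j=2,3$ define
\begin{align*}
\Lambda_j(\tau)&=(jb-1)\ln(1+\lambda\tau)-y\bigl((1+\lambda\tau)^j-1\bigr)-(ja-1)\ln(1+\tau)+x\bigl((1+\tau)^j-1\bigr),\\
\Lambda_\infty(\tau)&=(\lambda b-a)\tau-y(e^{\lambda\tau}-1)+x(e^\tau-1).
\end{align*}
These functions vanish at $0$, and $\Lambda_j'(0)=1-\lambda-j(\lambda l-k)$.

\begin{lemma}\label{lem1}
Each of $\Lambda_2$, $\Lambda_3$ has a zero in $(0,\infty)$. Moreover, $\lambda<1$ and $\lambda l>k$.
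\end{lemma}

\begin{proof}
The integrals $\int_y^\infty g_b$ and $\int_x^\infty g_a$ both equal $p$. Write their variables as $y(1+\lambda\tau)^j$ and $x(1+\tau)^j$, $\tau>0$. By the choice of $\lambda$, the ratio of the new integrands is $e^{\Lambda_j(\tau)}$. Hence $\Lambda_j$ has a positive zero.

In the same way the substitutions $ye^{\lambda\tau}$ and $xe^\tau$, applied to the upper and to the lower tails, show that $\Lambda_\infty$ has a positive and a negative zero. By Rolle's theorem so does
\[
\Lambda_\infty'(\tau)=\lambda b-a-\lambda ye^{\lambda\tau}+xe^\tau .
\]
If $\lambda\ge1$, this function has a positive limit at $-\infty$, and it is either monotone or first increasing and then decreasing. It then has at most one zero, which is a contradiction. So $\lambda<1$. In this case $\Lambda_\infty'$ first strictly decreases and then strictly increases, and hence it is negative between its two zeros. Thus $\Lambda_\infty'(0)=k-\lambda l<0$.
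\end{proof}

By Lemma \ref{lem1} and (\ref{ratios}), the ratio $m_a/m_b$ strictly decreases. We have $xg_a(x)\sim-p\ln p$ as $p\to0$ and $xg_a(x)\sim a(1-p)$ as $p\to1$. So the ratio runs from $\sqrt{b/a}$ to $\sqrt{a/b}$ and equals $1$ exactly once. Strict monotonicity also shows that $\gamma(a,b)$ is continuous in $(a,b)$.

As $b\to\infty$, we have $m_b(p)\to m_\infty(p)$ by the central limit theorem and uniform integrability. Hence $m_a/m_\infty$ is nonincreasing. It is analytic, and it tends to $\infty$ at $0$ and to $0$ at $1$, because $m_\infty(p)=m_\infty(1-p)\sim p\sqrt{-2\ln p}$ as $p\to0$. Therefore it strictly decreases and equals $1$ exactly once. This proves Proposition \ref{pr1} and also gives
\begin{gather}
\gamma(a,b)\to\gamma(a,\infty),\qquad b\to\infty. \label{gammalim}
\end{gather}

\section{Proof of Proposition \ref{pr2}}

We begin with two identities. The second is the two-dimensional case of the differentiation formula used in \cite{Roy}.

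\begin{lemma}\label{lem2}
For $t>0$ and $0<p,q<1$,
\begin{gather}
A_a(p)\frac{\partial^2C_a}{\partial p^2}=\frac{\partial C_a}{\partial t}=-ae^{-t}f_{a+1}(t;x_a(p),x_a(q))<0. \label{pde}
\end{gather}
Moreover, $C_a(t;p,q)=pq+e^{-t}m_a(p)m_a(q)+O(e^{-2t})$ as $t\to\infty$.
\end{lemma}

\begin{proof}
Let $L_n^\nu$ be the Laguerre polynomials and $(a)_n=\Gamma(a+n)/\Gamma(a)$. The Hille--Hardy formula (see \cite{Leb}) reads
\[
f_a(t;x,\tilde x)=g_a(x)g_a(\tilde x)\sum_{n\ge0}\frac{n!\,e^{-nt}}{(a)_n}L_n^{a-1}(x)L_n^{a-1}(\tilde x).
\]
The series converges in $L^2(g_a\otimes g_a)$, and $(xg_aL_{n-1}^a)'=ng_aL_n^{a-1}$. Termwise integration gives
\[
C_a(t;p,q)=pq+\sum_{n\ge1}\frac{(n-1)!\,e^{-nt}}{na\,(a+1)_{n-1}}\,e_n(p)e_n(q),\qquad e_n(p):=xg_a(x)L_{n-1}^a(x),\quad x=x_a(p).
\]
This yields the last assertion. On compact sets the Laguerre polynomials and their derivatives grow at most polynomially in $n$, so the series may be differentiated termwise. From $(L_n^{a-1})'=-L_{n-1}^a$ we get $A_ae_n''=-ne_n$, which proves the first equality in (\ref{pde}). The second follows from $xg_a(x)=ag_{a+1}(x)$ and the Hille--Hardy formula for $f_{a+1}$.
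\end{proof}

Now take $p=\gamma=\gamma(a,b)$, so that $\lambda^2=a/b$. Define $u$ and $v$ by
\[
k=v+\lambda u,\qquad \lambda l=u+\lambda v .
\]
Then
\begin{gather}
\lambda l-k=(1-\lambda)(u-v),\qquad \lambda^2l^2-k^2=(1-\lambda^2)(u^2-v^2),\nonumber\\
x-\lambda^2y=k-\lambda^2l=(1-\lambda^2)v, \label{uv}
\end{gather}
and $u>v$ by Lemma \ref{lem1}. We shall work under the assumption $v\ge0$ and remove it at the end of the section. Under this assumption $u$, $k$ and $l$ are positive. Put
\begin{gather}
\delta:=\frac{l-k}{b-a}=\frac{\lambda u}a=\frac u{\sqrt{ab}},\qquad \rho:=\frac{l-k}{y-x}=\frac\delta{1+\delta},\qquad \zeta:=\rho(k+l),\nonumber\\
\beta:=k-\rho x=(1-\rho)v,\qquad \omega:=\zeta x-k^2=\frac{xl^2-yk^2}{y-x}. \label{param}
\end{gather}
Here $y>x$ and $\delta,\rho,\zeta>0$, $\beta\ge0$. Also $\omega>0$, since $xl^2\ge y\lambda^2l^2>yk^2$.

\begin{lemma}\label{lem3}
If $v\ge0$, then $\rho<\frac12$ and $\zeta\le\frac7{18}+\frac{10}9\rho$. If in addition $a=\frac12$ or $a\ge1$, then $k<0.7$.
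\end{lemma}

\begin{proof}
Binet's formula states that $\Gamma(a)=\sqrt{2\pi}\,a^{a-\frac12}e^{-a+\mu(a)}$, where
\[
\mu(a)=\int_0^\infty e^{-a\tau}\sum_{j\ge1}\frac2{\tau^2+4\pi^2j^2}\,d\tau .
\]
The sum is at most $\frac1{12}$, so $2a(\mu(a)-\mu(b))\le\frac16(1-\lambda^2)$. Further,
\[
-\ln\bigl(\sqrt{2\pi}\,m_a(p)\bigr)=\mu(a)+\frac{k^2}{2a}\,\vartheta\Bigl(\frac ka\Bigr),\qquad \vartheta(z):=\frac{2(z-\ln(1+z))}{z^2}=\int_0^1\frac{2\tau\,d\tau}{1+z\tau}.
\]
Therefore the equality $m_a(p)=m_b(p)$ implies $\lambda^2l^2\vartheta(l/b)-k^2\vartheta(k/a)\le\frac16(1-\lambda^2)$. By (\ref{uv}) we have $k/a\ge l/b$. The function $\vartheta$ decreases, and $\vartheta(z)\ge(1+\frac23z)^{-1}$ by Jensen's inequality. Hence
\begin{gather}
u^2-v^2\le\frac16+\frac l{9b},\qquad\text{where}\quad \frac lb=\delta+\frac vb=\delta\Bigl(1+\frac{\lambda v}u\Bigr). \label{stirling}
\end{gather}
Note that $b\ge1$ and $\delta\le\sqrt2\,u$. We claim that
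\begin{gather}
u^2\le\frac7{36}+\frac\delta4,\qquad v<0.272,\qquad \delta<0.856. \label{three}
\end{gather}

\emph{Case 1: $u-v\le\frac13$.} Then $\Lambda_3'(0)\ge0$. The function $G(z)=(3a-1)z^{-2}+6xz$ strictly increases for $z\ge1$, because $x>a\ge\frac12$. With $z=1+\lambda\tau$ we have
\[
\Lambda_3''(\tau)=G(1+\tau)-G(z)+(1-\lambda^2)(6vz-z^{-2}).
\]
If $v\ge\frac16$, this is positive for $\tau>0$, so $\Lambda_3>0$ on $(0,\infty)$, contrary to Lemma \ref{lem1}. Thus $v<\frac16$, $u<\frac12$ and $k<\frac23$. Since $l/b\le2\delta$, (\ref{three}) follows from (\ref{stirling}).

\emph{Case 2: $u-v>\frac13$.} Then $u^2-v^2>\frac23u-\frac19$, and (\ref{stirling}) gives
\begin{gather}
6u<\frac52+\frac lb. \label{case2}
\end{gather}
As $l/b\le\sqrt2\,u+u-\frac13$, we obtain $u<\frac{13}{6(5-\sqrt2)}<0.605$. Hence $v<0.272$, $\delta<0.856$ and $v<\frac u2$. The last inequality gives $l/b\le\frac32\delta$, so by (\ref{case2})
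\[
u^2<\Bigl(\frac5{12}+\frac\delta4\Bigr)^2=\frac7{36}+\frac\delta4-\frac{(1-\delta)(1+3\delta)}{48},
\]
and (\ref{three}) holds. If $a=\frac12$, then $\lambda^2\le\frac12$ and $k<0.272+0.605/\sqrt2<0.7$. If $a\ge1$, then $l/b\le\sqrt{2/3}\,u+\frac23(u-\frac13)$, so (\ref{case2}) gives $u<0.51$ and $k<2u-\frac13<0.7$.

In both cases $\delta<1$, that is, $\rho<\frac12$. Since $(2-\frac1a)(2-\frac1b)\ge0$, we have $\frac1a+\frac1b\le2+\frac1{2ab}$. By (\ref{three}),
\[
\frac\zeta{1-\rho}=\delta(k+l)=u^2\Bigl(\frac1a+\frac1b\Bigr)+2\delta v\le2u^2+\frac{\delta^2}2+2\delta v\le\frac7{18}+\frac32\delta .
\]
It remains to multiply by $1-\rho$ and use $(1-\rho)\delta=\rho$.
\end{proof}

The bounds for $\rho$ and $\zeta$ will be used through the following elementary fact.

\begin{lemma}\label{lem4}
If $0\le\rho\le\frac12$ and $0\le\zeta\le\frac7{18}+\frac{10}9\rho$, then the function
\[
\Pi(\sigma):=\frac1{4\sigma}-\zeta+\frac{10\rho-5+\zeta^2}4\,\sigma+(2-\rho)\zeta\sigma^2+\frac{\rho^2-\zeta^2-10\rho}4\,\sigma^3+\frac34\rho^2\sigma^5
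\]
strictly decreases on $(0,1]$.
\end{lemma}

\begin{proof}
We have
\[
-\Pi'(\sigma)=\frac1{4\sigma^2}+\frac54-(4-2\rho)\zeta\sigma+\frac{10\rho+\zeta^2}4(3\sigma^2-1)-\frac34\rho^2\sigma^2(1+5\sigma^2).
\]
Since $\zeta<1$, the derivative of the right side in $\zeta$ is at most $-3\sigma+\frac32\sigma^2<0$. So we may take $\zeta=\frac7{18}+\frac{10}9\rho$. With $\theta=2\rho\in[0,1]$ the right side becomes $(1-\theta)^2\Theta_0+2\theta(1-\theta)\Theta_1+\theta^2\Theta_2$, where
\begin{align*}
\Theta_0&=\frac1{4\sigma^2}+\frac54-\frac{14}9\sigma+\frac{49}{1296}(3\sigma^2-1),\\
\Theta_1&=\frac1{4\sigma^2}+\frac54-\frac{89}{36}\sigma+\frac{929}{1296}(3\sigma^2-1),\\
\Theta_2&=\frac1{4\sigma^2}+\frac54-\frac{17}6\sigma+\frac{1909}{1296}(3\sigma^2-1)-\frac3{16}\sigma^2(1+5\sigma^2).
\end{align*}
On $(0,1]$ the function $\Theta_0$ decreases, and $\Theta_0(1)=\frac{13}{648}>0$. Next, $\Theta_1\ge0.78-2.48\sigma+2.15\sigma^2$, and this trinomial has a negative discriminant. Finally, since $\sigma^4\le\sigma^3$,
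\[
\Theta_2\ge\psi(\sigma):=\frac1{4\sigma^2}-0.223-2.834\sigma+4.23\sigma^2-0.94\sigma^3 .
\]
The function $\psi$ is convex on $(0,1]$, with $\psi(\frac23)>0.05$ and $-0.14<\psi'(\frac23)<0$. Comparison with the tangent at $\frac23$ gives $\psi>0.05-\frac{0.14}3>0$.
\end{proof}

Let $h(\sigma)=\sigma^2(1-\sigma^2)$. Denote by $\mathcal S$ the class of continuous functions on $(0,1)$ which, for some $\sigma_0\in[0,1]$, are positive on $(0,\sigma_0)$ and negative on $(\sigma_0,1)$. This class is preserved by multiplication by positive continuous functions. It is also preserved by the map $F\mapsto\int_\sigma^1F$ when the integral converges. Indeed, the integral strictly decreases up to $\sigma_0$ and then strictly increases to $0$.

\begin{lemma}\label{lem5}
Let $F\in C^1(0,1]$, $B\in C(0,1]$ and $B(1)>0$. If $-hF'+BF\in\mathcal S$, then $F\in\mathcal S$.
\end{lemma}

\begin{proof}
Put $E(\sigma)=\exp(-\int_{1/2}^\sigma B/h)$. Since $h$ has a simple zero at $1$, we have $E(\sigma)\to0$ as $\sigma\to1$. Therefore $E(\sigma)F(\sigma)=\int_\sigma^1\frac Eh(-hF'+BF)$, and the right side belongs to $\mathcal S$.
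\end{proof}

\begin{lemma}\label{lem6}
If $v\ge0$, then $C_a(t;\gamma,\gamma)>C_b(t;\gamma,\gamma)$ for all $t>0$, and in fact $v>0$.
\end{lemma}

\begin{proof}
We show that the $t$-derivative of the difference changes sign exactly once. Put $\sigma=\tanh\frac t2$, $S=1/\sigma$ and $\xi=\sqrt{S^2-1}$. Then $c^2=\frac{S-1}{S+1}$, $\frac2{1-c^2}=S+1$ and $\frac{2c}{1-c^2}=\xi$. By (\ref{kib}) and (\ref{pde}),
\begin{gather}
-\frac{\partial}{\partial t}C_a(t;\gamma,\gamma)=\frac{\sqrt\sigma\,V_a(\sigma)}{e^t-1},\qquad V_a(\sigma):=xg_a(x)\sqrt S\Bigl(\frac{S+1}{S-1}\Bigr)^{\frac a2}e^{-xS}I_a(x\xi). \label{V}
\end{gather}
The power series of $I_a$ shows that $V_a$ is smooth and positive on $(0,1]$, including the point $1$. Together with the relation $I_a(z)\sim e^z/\sqrt{2\pi z}$, $z\to\infty$, it gives
\begin{gather}
V_a(1)=m_a^2(\gamma),\qquad V_a(0+)=\sqrt{A_a(\gamma)/(2\pi)}. \label{ends}
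\end{gather}

In the rest of the proof primes denote derivatives in $\sigma$. Let $\Omega_a=-V_a'/V_a$ and $W=\xi\frac d{d\xi}\ln I_a(x\xi)$. Logarithmic differentiation of $V_a$ and Bessel's equation give, respectively,
\[
W=(1-\sigma^2)\Bigl(\sigma\Omega_a-\frac12\Bigr)+\frac x\sigma-k\sigma,\qquad -\sigma(1-\sigma^2)W'+W^2=x^2\xi^2+a^2 .
\]
Substituting the first relation into the second and dividing by $1-\sigma^2$, we obtain the Riccati equation $\mathcal R_a[\Omega_a]=0$, where
\[
\mathcal R_a[F]:=-(hF)'+hF^2+2(x-k\sigma^2)F-k^2+2k\sigma+\frac14-\frac54\sigma^2 .
\]
Define $V_b$, $\Omega_b$, $\mathcal R_b$ in the same way with $b,y,l$ in place of $a,x,k$. Then $\mathcal R_b[\Omega_b]=0$ and
\begin{gather}
\mathcal R_b[F]-\mathcal R_a[F]=2(y-x)(1-\rho\sigma^2)(F-K),\qquad K(\sigma):=\frac{\zeta/2-\rho\sigma}{1-\rho\sigma^2}. \label{diffR}
\end{gather}
For $F_1,F_2\in C^1(0,1]$ we have
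\[
\mathcal R_a[F_1]-\mathcal R_a[F_2]=-h(F_1-F_2)'+B(F_1-F_2),\qquad B=-h'+h(F_1+F_2)+2(x-k\sigma^2),
\]
and $B(1)=2+2a>0$. By Lemma \ref{lem5},
\begin{gather}
\mathcal R_a[F_1]-\mathcal R_a[F_2]\in\mathcal S\quad\Longrightarrow\quad F_1-F_2\in\mathcal S, \label{impl}
\end{gather}
and the same holds for $\mathcal R_b$.

Using $k=\rho x+\beta$ and $k^2=\zeta x-\omega$ (see (\ref{param})), we find
\[
\mathcal R_a[K]=\omega+\frac{\beta\sigma(2-\zeta\sigma)}{1-\rho\sigma^2}+\frac14-\frac54\sigma^2-(hK)'+hK^2 .
\]
Expanding the last four terms gives
\[
\frac{(1-\rho\sigma^2)^2}\sigma\,\mathcal R_a[K]=\omega\,\frac{(1-\rho\sigma^2)^2}\sigma+\beta(2-\zeta\sigma)(1-\rho\sigma^2)+\Pi(\sigma).
\]
The first two terms on the right are nonincreasing on $(0,1]$, and the third strictly decreases by Lemmas \ref{lem3} and \ref{lem4}. Hence $\mathcal R_a[K]\in\mathcal S$, and (\ref{impl}) gives $K-\Omega_a\in\mathcal S$. By (\ref{diffR}),
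\[
\mathcal R_b[\Omega_b]-\mathcal R_b[\Omega_a]=2(y-x)(1-\rho\sigma^2)(K-\Omega_a)\in\mathcal S ,
\]
and a second application of (\ref{impl}) gives $\Omega_b-\Omega_a\in\mathcal S$. By (\ref{ends}) and the definition of $\gamma$ we have $V_a(1)=V_b(1)$. Therefore
\begin{gather}
\ln\frac{V_b(\sigma)}{V_a(\sigma)}=\int_\sigma^1(\Omega_b-\Omega_a)\in\mathcal S . \label{logratio}
\end{gather}

The difference $C_a(t;\gamma,\gamma)-C_b(t;\gamma,\gamma)$ tends to $0$ both as $t\to0$ and as $t\to\infty$. By (\ref{V}) its derivative has the sign of the function (\ref{logratio}), so that function takes both signs. Thus the difference first strictly increases and then strictly decreases, and it is positive for all $t>0$.

Since the function (\ref{logratio}) is positive near $0$, so is $\Omega_b-\Omega_a\in\mathcal S$. Hence the function (\ref{logratio}) decreases near $0$, and its limit at $0$ is strictly positive. By (\ref{ends}) this means that $A_b(\gamma)>A_a(\gamma)$. By (\ref{ratios}) and (\ref{uv}) we conclude that $v>0$.
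\end{proof}

We now remove the assumption $v\ge0$. The number $v$ is a continuous function of $(a,b)$ on the connected set $\{a\ge\frac12,\ b\ge a+\frac12\}$, and by Lemma \ref{lem6} it has no zeros there. So it suffices to find its sign for $a=1$, $b=2$. In this case $p=e^{-x}=(1+y)e^{-y}$ and
\[
\frac{m_1(p)}p=x=y-\ln(1+y),\qquad \frac{m_2(p)}p=\frac{y^2}{\sqrt2\,(1+y)} .
\]
At $y=\frac52$ the first quantity is less than $1.25$ and the second is greater than $1.26$. By Proposition~\ref{pr1}, at $p=\gamma(1,2)$ we therefore have $y>\frac52$ and
\[
\frac xy=\frac y{\sqrt2\,(1+y)}>\frac5{7\sqrt2}>\frac12=\lambda^2 .
\]
Thus $v>0$ on the whole set. Assertions (i) and (iii) now follow from Lemmas \ref{lem6} and \ref{lem3} and the inequality $k>0$.

To prove (ii), let $p$ vary again and put $D(p)=\ln(A_b(p)/A_a(p))=\ln x-\ln y-2\ln\lambda$. We know that $D(\gamma)>0$. By (\ref{ratios}),
\[
D'(p)=-\frac{1-\lambda-2(\lambda l-k)}{xg_a(x)}=-\frac{\Lambda_2'(0)}{xg_a(x)} .
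\]
Suppose that $D$ has a zero in $(0,\gamma)$, and let $p$ be the largest one. Then $D'(p)\ge0$, so $\Lambda_2'(0)\le0$. At this point $x=\lambda^2y$ and $a/b<\lambda^2<1$, whence $(2b-1)\lambda^2>2a-1\ge0$ and
\[
\Lambda_2''(\tau)=\frac{2a-1}{(1+\tau)^2}-\frac{(2b-1)\lambda^2}{(1+\lambda\tau)^2}<0,\qquad\tau\ge0 .
\]
So $\Lambda_2<0$ on $(0,\infty)$, contrary to Lemma \ref{lem1}. This completes the proof of Proposition \ref{pr2}.

\section{Proof of Theorem \ref{th1}}

Let first $M<\infty$. Put $a=\frac{N-1}2$, $b=\frac{M-1}2$, $\gamma=\gamma_{N,M}$ and $\Delta=C_a-C_b$.

\begin{lemma}\label{lem7}
$\Delta(t;p,q)>0$ for all $t>0$ and $0<p,q\le\gamma$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem2} and Proposition \ref{pr2}(ii),
\begin{gather}
\frac{\partial\Delta}{\partial t}-A_a(p)\frac{\partial^2\Delta}{\partial p^2}=(A_a(p)-A_b(p))\frac{\partial^2C_b}{\partial p^2}>0,\qquad t>0,\quad 0<p<\gamma. \label{super}
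\end{gather}
Fix $q\in(0,\gamma]$ and suppose that $\Delta(t;\gamma,q)>0$ for all $t>0$. Consider the minimum of $\Delta(\cdot\,;\cdot,q)$ over $[0,t_0]\times[0,\gamma]$. It cannot be attained at a point with $t>0$ and $0<p<\gamma$: there we would have $\partial\Delta/\partial t\le0\le\partial^2\Delta/\partial p^2$, contrary to (\ref{super}). Since $\Delta$ vanishes for $t=0$ and for $p=0$, the minimum equals $0$. As $t_0$ is arbitrary, $\Delta(t;p,q)>0$ for all $t>0$ and $0<p\le\gamma$.

By Proposition \ref{pr2}(i) this argument applies to $q=\gamma$. Since $\Delta$ is symmetric in $p$ and $q$, we get $\Delta(t;\gamma,q)>0$ for all $t>0$ and $q\in(0,\gamma]$. So the argument applies to every such $q$.
\end{proof}

We pass from two stages to $r$ stages. Let $\kappa_a=\partial^2C_a/\partial p\,\partial q$ and $t_i=\ln(s_{i+1}/s_i)$. Define $U_i$ by $Bes_{N-1}^2(s_i)=s_i\chi^2_{N-1}(U_i)$. The variables $U_i$ are uniform on $(0,1)$ and form a Markov chain with symmetric transition densities $\kappa_a(t_i;p,q)$. Hence
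\begin{gather}
\alpha^{(N)}=\int_0^{\alpha_1}\!\!\dots\int_0^{\alpha_r}\prod_{i=1}^{r-1}\kappa_a(t_i;p_i,p_{i+1})\,dp_r\dots dp_1 , \label{chain}
\end{gather}
and $\alpha^{(M)}$ is the same integral with $\kappa_b$. We replace the factors $\kappa_a$ by $\kappa_b$ one at a time and show that each replacement strictly decreases the integral.

Let $\mathcal M$ be the class of bounded, nonincreasing, left-continuous functions on $(0,1)$ which vanish on $(\gamma,1)$ and are not identically zero. These are exactly the functions $F(p)=\eta_F([p,1))$, where $\eta_F$ is a finite nonzero positive measure concentrated on $(0,\gamma]$. Since $\alpha_i\le\gamma$, the indicators of $(0,\alpha_i]$ belong to $\mathcal M$. If $F\in\mathcal M$, then $\mathcal M$ also contains the function
\[
q\mapsto\mathbf 1(q\le\alpha_i)\int_0^1F(p)\kappa_a(t;p,q)\,dp=\mathbf 1(q\le\alpha_i)\int\frac{\partial C_a}{\partial q}(t;p,q)\,\eta_F(dp).
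\]
Indeed, $\partial C_a/\partial q$ takes values in $(0,1)$, and by (\ref{pde}) and symmetry it is continuous and decreasing in $q$. The same is true with $b$ in place of $a$.

Consider the replacement of the $i$-th factor in (\ref{chain}), each of the other factors being $\kappa_a$ or $\kappa_b$. Integrate successively over $p_1,\dots,p_{i-1}$ and over $p_r,\dots,p_{i+2}$. This leaves functions $F(p_i)$ and $G(p_{i+1})$ with $F,G\in\mathcal M$. So the replacement decreases the integral by
\[
\iint F(p)G(q)(\kappa_a-\kappa_b)(t_i;p,q)\,dp\,dq=\iint\Delta(t_i;p,q)\,\eta_F(dp)\,\eta_G(dq),
\]
which is positive by Lemma \ref{lem7}. This proves (i) for $M<\infty$.

If $\max_i\alpha_i<\gamma_{N,\infty}$, then by (\ref{gammalim}) we have $\alpha^{(N)}>\alpha^{(M)}$ for all large $M$, and hence $\alpha^{(N)}\ge\alpha^{(\infty)}$. The case $\max_i\alpha_i=\gamma_{N,\infty}$ follows by continuity in $\alpha_1,\dots,\alpha_r$.

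To prove (ii), let $\alpha_1=\alpha_2=p$. By Lemma \ref{lem2},
\[
\alpha^{(N)}-\alpha^{(M)}=\frac{s_1}{s_2}\bigl(m_a^2(p)-m_b^2(p)\bigr)+O\Bigl(\frac{s_1^2}{s_2^2}\Bigr),\qquad \frac{s_1}{s_2}\to0 .
\]
This also holds for $M=b=\infty$: the normal variables $w(s_i^2)/s_i$, $i=1,2$, have correlation $s_1/s_2$, and the derivative of their joint tail in the correlation equals $\varphi^2(z_p)$ at zero. For $p>\gamma_{N,M}$ the leading term is negative by Proposition \ref{pr1}.

Finally, Proposition \ref{pr2}(iii) says that $N-1<\chi^2_{N-1}(\gamma_{N,M})<N+0.4$ for $M<\infty$. Together with (\ref{gammalim}) this gives (iii) and completes the proof of Theorem \ref{th1}.

\section{Proof of Theorems \ref{th2} and \ref{th3}}

We have $x_{1/2}(p)=z_{p/2}^2/2$ and $x_1(p)=-\ln p$. So the two sides of (\ref{root}) are $m_{1/2}(p)$ and $m_1(p)$, and $\gamma_*=\gamma_{2,3}$. To four decimal places:
\begin{center}
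\begin{tabular}{cccc}
$z_{p/2}$&$p$&$m_{1/2}(p)$&$m_1(p)$\\ \hline
$1.36$&$0.1738$&$0.3043$&$0.3041$\\
$1.35$&$0.1770$&$0.3062$&$0.3065$
\end{tabular}
\end{center}
Hence $0.173<\gamma_*<0.178$.

Pinelis \cite{Pin} proved that for every fixed $k\ge0$ the probability $\int_{a+k}^\infty g_a(x)dx$ increases in $a>0$. For $N\ge3$ we have $a=\frac{N-1}2\ge1$, so Theorem \ref{th1}(iii) gives
\[
\gamma_{N,N+1}\ge\int_{a+0.7}^\infty g_a(x)\,dx\ge e^{-1.7}>0.18>\gamma_* .
\]
Thus, if $\max_i\alpha_i\le\gamma_*$, Theorem \ref{th1}(i) applies to every pair $(N,N+1)$ with $N\ge2$. Theorem \ref{th1}(ii) for the pair $(2,3)$ shows that $\gamma_*$ cannot be increased. This proves Theorem \ref{th2}.

The upper and lower bounds in Corollary \ref{cor1} are the first term and the limit of the strictly decreasing sequence $\alpha^{(N)}$, so the corollary follows.

It remains to prove Theorem \ref{th3}. If $T$ has at most one point, the two probabilities are equal. For other finite sets the inequality is Theorem \ref{th1}(i), since the one-dimensional distributions have no atoms. For infinite $T$, choose finite sets $T_1\subset T_2\subset\dots$ whose union is a dense subset of $T$. The paths of the Bessel processes and the boundaries are continuous. Hence, in each dimension, the events corresponding to $T_j$ decrease to the event corresponding to $T$. Letting $j\to\infty$ proves Theorem \ref{th3}.

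\end{document}
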